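# Sharp Convergence Radii for Second-Moment Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Xiao proved that, under an aiming condition, second-moment stochastic approximation methods converge almost surely to a neighborhood of a target point. Their radius is proportional to the largest recurring deviation of the expected update from the exact one, and it need not shrink as the smoothing factor $\beta$ approaches one. We strengthen their theorem by averaging the deviation over time and by allowing the exact update to be evaluated at a nearby point. For moving-average estimators of continuous moments, this removes the assumption on the deviation. Under regularity conditions on the problem, the radius is $O(1-\beta)$ for Adam and ASGO, $O((1-\beta)^{1/3})$ for Muon with finitely many Newton–Schulz steps, and $O((1-\beta)^{1/4})$ for ideal Muon, even at rank-deficient solutions. We show that all three exponents are optimal. When $\beta_t\to1$ slowly, the iterates converge almost surely to the target itself.

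## 1 Introduction

Let $M:\mathbf R^{m\times n}\to\mathbf R^{m\times n}$, with $m\le n$, have the form $M(X)=\mathbf E_\xi[G(X,\xi)]$, and suppose that we wish to solve $M(X)=0$ from samples of $G$. Second-moment stochastic approximation (SA) methods [1] also use a second moment $W(X)$, which is the mean of $GG^T$ or of $G\odot G$. Write $Z(X)=(M(X),W(X))$. Given an estimator $\hat Z_t=(\hat M_t,\hat W_t)$ of $Z(X_t)$, a blending function $\phi$ and a weight decay $\lambda\ge0$, the iteration is

$$X_{t+1}=(1-\alpha_t\lambda)X_t-\alpha_t\phi(\hat Z_t).\tag{1}$$

The main examples are the following.

- Adam [2] uses $\phi(M,W)=M\oslash\sqrt{W+\epsilon}$, with entrywise operations.
- ASGO [3] uses $\phi(M,W)=(W+\epsilon I)^{-1/2}M$.
- Muon [4] has no second block, so $Z=M$. Its ideal form uses $\phi(M)=\operatorname{Orth}(M)=UV^T$, where $M=U\Sigma V^T$ is a compact SVD. Implementations apply a few Newton–Schulz steps to $M/\|M\|$.

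Throughout, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ is the spectral norm. The usual estimators are exponential moving averages (EMAs). With $S_1=G$ and $S_2=GG^T$ or $G\odot G$, block $i$ of the estimator is

$$\hat Z_{i,t}=\beta_{i,t}\hat Z_{i,t-1}+\theta_{i,t}S_i(X_t,\xi_t),\qquad \theta_{i,t}=1-\beta_{i,t}\in(0,1],\qquad \hat Z_{i,-1}=0.\tag{2}$$

### 1.1 The neighborhood of convergence

Let $X_*$ be the target in the aiming condition (Assumption A below), and define the *radius*

$$r:=\limsup_{t\to\infty}\|X_t-X_*\|.$$

The main theorem of Jiang and Xiao [1, Theorem 3.4] assumes $\sum\alpha_t=\infty$, $\sum\alpha_t^2<\infty$ and bounded conditional variance of the update. It states that, almost surely,

$$r\le\bar\epsilon/\mu\qquad\text{if}\qquad\limsup_t\big\|\mathbf E_t[\phi(\hat Z_t)]-\phi(Z(X_t))\big\|\le\bar\epsilon .\tag{3}$$

Here $\mathbf E_t$ conditions on the history before $\xi_t$ is drawn.

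Two difficulties arise when (3) is applied to the estimators (2).

- The constant $\bar\epsilon$ records the worst recurring fluctuation of the EMA, however rare. In Example C.1, the bound (3) is trivial for every constant $\beta\in(0,1)$.
- The bound on $\bar\epsilon$ for Muon [1, Theorem 4.1] assumes full rank and divides by smallest singular values. If $M$ is continuous and $M(X_*)$ has full rank, the aiming condition forces $\lambda X_*=-\operatorname{Orth}(M(X_*))$. So $M(X_*)$ is rank-deficient unless *every* singular value of $X_*$ equals $1/\lambda$.

### 1.2 Averaged forward and backward deviations

We write the practical update as the exact update at a nearby point $Y_t$ plus a residual. In the language of numerical analysis, $Y_t-X_t$ is a backward error and the residual is a forward error. Theorem 2.1 bounds $r$ by time averages of these two errors, and it contains (3) as a special case.

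For EMA estimators, we can bound both averages in terms of the problem data. With a common constant smoothing factor $\beta$ and continuous moments, the results are as follows.

| Method | Regularity condition | Almost sure radius |
|---|---|---|
| Adam, ASGO | $\epsilon>0$, or $W$ nondegenerate | $O(1-\beta)$ |
| Newton–Schulz Muon | $\lVert M(X)\rVert\ge\gamma\lVert X-X_*\rVert$ | $O((1-\beta)^{1/3})$ |
| Ideal Muon | $M$ transversal, any rank | $O((1-\beta)^{1/4})$ |

None of these exponents can be increased. The same theorems give $X_t\to X_*$ almost surely when $\beta_t\to1$ slowly, using one sample per step. In particular, they cover $\alpha_t=(t+1)^{-a}$ and $1-\beta_t=(t+1)^{-b}$ whenever $1/2<a\le1$ and $0<b<a$. We do not assume that $M$ is a gradient or that it is monotone.

### 1.3 Outline

Section 2 proves the general theorem, and Section 3 specializes it to EMA estimators. Section 4 treats Muon, and Section 5 treats ASGO and Adam. Section 6 gives the matching lower bounds. Section 7 discusses related work and limitations.

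## 2 A general framework for convergence analysis

Let $D(X)=\phi(Z(X))+\lambda X$. We keep the basic hypothesis of [1].

**Assumption A (Aiming and growth).** There are $X_*$, $\mu>0$ and $L,C\ge0$ such that, for all $X$,
$$\langle D(X),X-X_*\rangle\ge\mu\|X-X_*\|^2,\qquad\|\phi(Z(X))\|\le L\|X-X_*\|+C.$$

Put $L_1=L+\lambda$ and $C_1=C+\lambda\|X_*\|$, so that $\|D(X)\|\le L_1\|X-X_*\|+C_1$. In this section the step sizes need only satisfy $\alpha_t\ge0$, $\alpha_t\to0$ and $\sum\alpha_t=\infty$.

### 2.1 Time averages

For a sequence of vectors $v_t$ and a rate $\omega>0$, let $\bar v^\omega_0=0$ and define
$$\bar v^\omega_{t+1}=(1-\omega\alpha_t)\bar v^\omega_t+\omega\alpha_tv_t,\qquad\operatorname{av}(v_t):=\sup_{\omega>0}\,\limsup_{t\to\infty}\|\bar v_t^\omega\|.$$

We will often use an elementary comparison. If $\gamma_t\in[0,1]$ for large $t$ and $\sum\gamma_t=\infty$, then

$$x_{t+1}\le(1-\gamma_t)x_t+\gamma_ty_t\ \text{ for large }t\quad\Longrightarrow\quad\limsup x_t\le\limsup y_t.\tag{4}$$

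**Lemma 2.1.**

(i) The functional $\operatorname{av}$ is subadditive and positively homogeneous, and $\operatorname{av}(v_t)\le\limsup\|v_t\|$.

(ii) If $\|v_t\|\le w_t$ for large $t$, then $\operatorname{av}(v_t)\le\operatorname{av}(w_t)$.

(iii) Suppose $\sum\alpha_tv_t$ converges. If $\Lambda_t$ is a bounded sequence of linear maps with $\|\Lambda_{t+1}-\Lambda_t\|=O(\alpha_t)$, then $\operatorname{av}(\Lambda_tv_t)=0$.

*Proof.* Part (i) follows from linearity and (4). For (ii), apply (4) to $\|\bar v^\omega_t\|-\bar w^\omega_t$ with $y_t=0$.

For (iii), let $\tau_t=\sum_{s\ge t}\alpha_sv_s$, so that $\tau_t\to0$. Put $x_t=\Lambda_tv_t$ and $z_t=\bar x^\omega_t+\omega\Lambda_t\tau_t$. Since $\alpha_tv_t=\tau_t-\tau_{t+1}$,
$$z_{t+1}=(1-\omega\alpha_t)z_t+\omega^2\alpha_t\Lambda_t\tau_t+\omega(\Lambda_{t+1}-\Lambda_t)\tau_{t+1}.$$
The last two terms are $\alpha_t\,o(1)$. Thus $z_t\to0$ by (4), and $\bar x_t^\omega\to0$. ∎

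### 2.2 Convergence of practical algorithms

The next theorem concerns a single sample path. It needs no continuity of $Z$ or $\phi$, and the points $Y_t$ need not be adapted.

**Theorem 2.1 (Averaged forward and backward deviations).** Suppose Assumption A holds, $X_t$ follows (1), and $r_0\ge0$. If $r_0>0$, suppose also that $\phi(\hat Z_t)$ is bounded. Let $Y_t$ and $R_t$ satisfy $\|Y_t-X_t\|\le1$ and

$$\phi(\hat Z_t)+\lambda X_t=D(Y_t)+R_t\tag{5}$$

for all large $t$ with $\|X_t-X_*\|\ge r_0$. Let $\rho=\operatorname{av}(R_t)<\infty$ and $\delta=\operatorname{av}(\|Y_t-X_t\|)$. Then $r$ is finite and

$$\mu(r^2-r_0^2)\le\rho r+\delta\big((2\mu+L_1)r+L_1+C_1\big).\tag{6}$$

In particular,
$$r\le r_0+\frac{\rho+(2\mu+L_1)\delta}{\mu}+\sqrt{\frac{(L_1+C_1)\delta}{\mu}}.$$

**Remark 2.1.** To recover (3), take $r_0=0$ and $Y_t=X_t$. Then $R_t$ is the sum of a martingale difference $d_t$ of bounded variance and a term whose norm has limit superior at most $\bar\epsilon$. The series $\sum\alpha_td_t$ converges almost surely. Lemma 2.1 gives $\rho\le\bar\epsilon$, and $\delta=0$.

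*Proof of Theorem 2.1.* Fix $\rho'>\rho$ and $\omega>0$. Set
$$\varepsilon=\rho'/\omega,\qquad r_1=r_0+2\varepsilon,\qquad P_t=\bar R^\omega_t,\qquad U_t=X_t-X_*+P_t/\omega,\qquad u_t=\|U_t\|.$$
Consider large $t$, so that $\|P_t\|\le\rho'$. If $\|X_t-X_*\|<r_0$, then $X_{t+1}-X_t=O(\alpha_t)$, and hence $u_{t+1}\le r_1$.

Otherwise (5) gives $U_{t+1}=U_t-\alpha_t(D(Y_t)+P_t)$. The distance from $U_t$ to $Y_t-X_*$ is at most $\eta_t:=\|Y_t-X_t\|+\varepsilon\le1+\varepsilon$. The aiming condition at $Y_t$ therefore yields
$$\langle D(Y_t),U_t\rangle\ge\mu\|Y_t-X_*\|^2-\eta_t\|D(Y_t)\|\ge\mu u_t^2-\eta_tQ(u_t),$$
where $Q(u)=(2\mu+L_1)u+L_1(1+\varepsilon)+C_1$. Expanding the square, we obtain for some constant $K$
$$u_{t+1}^2\le(1-2\mu\alpha_t)u_t^2+2\alpha_tw_t,\qquad w_t:=\rho'u_t+\eta_tQ(u_t)+K\alpha_t(1+u_t^2).$$

For large $t$ we have $w_t\le\mu u_t^2/2+K'$ with a constant $K'$. In both cases, then, $u_{t+1}^2\le\max\{r_1^2,u_t^2,2K'/\mu\}$. So $u:=\limsup u_t$ is finite.

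In both cases, the sequence $x_t=(u_t^2-r_1^2)_+$ also satisfies
$$x_{t+1}\le(1-2\mu\alpha_t)x_t+2\alpha_tw_t.$$
Apply (4) to $x_t-\bar w_t^{2\mu}/\mu$, and then use Lemma 2.1. This gives
$$\mu(u^2-r_1^2)\le\operatorname{av}(w_t)\le\rho'u+(\delta+\varepsilon)Q(u).$$
Since $|u-r|\le\varepsilon$, letting $\omega\to\infty$ and then $\rho'\downarrow\rho$ proves (6). The last claim holds because $r^2\le br+c$ implies $r\le b+\sqrt c$ for $b,c\ge0$. ∎

## 3 Convergence with moving-average estimators

We now replace the hypothesis on the deviation by hypotheses on the problem and the schedule.

**Assumption B (EMA setting).** The estimators are given by (2), the $\xi_t$ are i.i.d., $X_0$ is deterministic, and $\lambda>0$. In addition:

(i) $Z$ is continuous, and the variances $\mathbf E\|S_i(X,\xi)-Z_i(X)\|^2$ are bounded on bounded sets.

(ii) We have $\|\phi\|\le C$ on a set $\mathcal Z$ that contains every $Z(X)$ and every $\hat Z_t$.

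(iii) The schedules are deterministic, $\alpha_t\ge0$, and
$$\sum\alpha_t=\infty,\qquad\sum\alpha_t^2<\infty,\qquad\frac{\alpha_t}{\theta_{i,t}}\to0,\qquad\frac1{\theta_{i,t+1}}\le\frac1{\theta_{i,t}}+\frac12\ \text{ for large }t.$$

For constant smoothing factors, (iii) is exactly the step size condition of [1]. By (ii), we may take $L=0$. The iterates stay in a deterministic bounded set, $X_{t+1}-X_t=O(\alpha_t)$, and $r\le C_1/\lambda$. After a deterministic time they lie in
$$\mathcal B=\{X:\|X\|\le C/\lambda+1\}.$$

Let $\sigma_i^2$ bound the variance of $S_i$ on $\mathcal B$, and define the *noise level*
$$\nu:=\sum_i\sigma_i^2\,\limsup_{t\to\infty}\theta_{i,t}.$$
Thus $\nu=O(1-\beta)$ for a constant factor $\beta$, and $\nu=0$ if all $\beta_{i,t}\to1$. For $Z'\in\mathcal Z$, define the mixed deviation
$$\Delta(X,Z')=\inf_{\|Y-X\|\le1}\big\{\|Y-X\|+\|\phi(Z')-\phi(Z(Y))\|\big\}\le2C.$$
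Finally, let $h(e)=\sqrt{1+\|e\|^2}-1$ and $K_0=(1+2\lambda+2\mu)C_1/\lambda+\lambda+C_1$.

**Theorem 3.1 (Radius for EMA estimators).** Under Assumptions A and B, the following bounds hold almost surely.

(a) Suppose that for each $X\in\mathcal B$, we have $\Delta(X,Z')\to0$ as $Z'\to Z(X)$ in $\mathcal Z$. Then $r\le\varrho(\nu)$ for a function with $\lim_{\nu\downarrow0}\varrho(\nu)=\varrho(0)=0$. In particular, $X_t\to X_*$ if all $\beta_{i,t}\to1$.

(b) If $\Delta(X,Z')\le\kappa\|Z'-Z(X)\|$ on $\mathcal B\times\mathcal Z$, then
$$r\le(K_0\kappa/\mu)^{1/2}(2\nu)^{1/4}.$$

(c) Let $r_0\ge0$ and $H,\ell>0$, and let $\Lambda(X)$ be linear maps depending continuously on $X\in\mathcal B$. Suppose that
$$\|\phi(Z(X)+e)-\phi(Z(X))-\Lambda(X)e\|\le H\,h(e/\ell)\tag{7}$$
whenever $X\in\mathcal B$, $\|X-X_*\|\ge r_0$ and $Z(X)+e\in\mathcal Z$. Then
$$r\le r_0+\frac{H\nu}{2\mu\ell^2}.$$

The function $\varrho$, and the constants $K$ in Sections 4 and 5, depend only on $\phi$, $Z$, $\mathcal Z$, $\lambda$ and the data of Assumption A.

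**Remark 3.1.** If $\phi$ is $C^2$ near the compact set $Z(\mathcal B)$, then (7) holds with $r_0=0$, $\ell=1$ and $\Lambda(X)=\phi'(Z(X))$. Indeed, its left side is uniformly $O(\|e\|^2)$ for small $e$, by Taylor's theorem. For all other $e$ it is $O(\|e\|)$, because $\phi$ is bounded. It remains to note that $h(e)\ge\frac13\min\{\|e\|^2,\|e\|\}$.

The proof rests on the following estimates for the error $e_t=\hat Z_t-Z(X_t)$.

**Lemma 3.1.** Under Assumption B, fix $\ell>0$ and a continuous family of linear maps $\Lambda(X)$ on $\mathcal B$. Almost surely,
$$\operatorname{av}\big(h(e_t/\ell)\big)\le\frac{\nu}{2\ell^2},\qquad\operatorname{av}(\|e_t\|)\le\sqrt{2\nu},\qquad\operatorname{av}\big(\Lambda(X_t)e_t\big)=0.$$

We need one martingale lemma, which is proved in Appendix A. The block index is omitted.

**Lemma 3.2.** Suppose Assumption B(iii) holds, and let $d_t$ be martingale differences with $\sup_t\mathbf E\|d_t\|^2<\infty$. If $x_{-1}=0$ and $x_t=\beta_tx_{t-1}+\theta_td_t$, then $\sum\alpha_tx_t$ converges almost surely.

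*Proof of Lemma 3.1.* Write $e_t=y_t+b_t$, where $y_t$ is the EMA of the noise $N_t=S(X_t,\xi_t)-Z(X_t)$. We first work in one block.

We claim that $b_t\to0$. If $Z$ is Lipschitz, the identity $b_t=\beta_t(b_{t-1}+Z(X_{t-1})-Z(X_t))$ gives
$$\|b_t\|\le\beta_t\|b_{t-1}\|+O(\alpha_{t-1}).$$
Assumption B(iii) implies $\alpha_{t-1}/\theta_t\to0$ and $\sum\theta_t=\infty$, so the claim follows from (4). A continuous $Z$ is uniformly within $\varepsilon$ of a Lipschitz map on a compact set containing the iterates. Replacing it by that map changes $b_t$ by at most $2\varepsilon$, so the claim holds in general.

The function $h$ is convex and 1-Lipschitz, has a 1-Lipschitz gradient, and vanishes at zero. Hence, for large $t$,
$$\mathbf E_th(y_t/\ell)\le h(\beta_ty_{t-1}/\ell)+\frac{\theta_t^2\sigma^2}{2\ell^2}\le\beta_th(y_{t-1}/\ell)+\frac{\theta_t^2\sigma^2}{2\ell^2}.$$
The martingale differences $d_t=(h(y_t/\ell)-\mathbf E_th(y_t/\ell))/\theta_t$ satisfy $\mathbf E_td_t^2\le\mathbf E_t\|N_t\|^2/\ell^2$. Let $x_t$ be their EMA. Applying (4) to $h(y_t/\ell)-x_t$ gives
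$$\limsup\big(h(y_t/\ell)-x_t\big)\le\frac{\sigma^2}{2\ell^2}\limsup\theta_t.$$
Lemmas 3.2 and 2.1(iii) show that $\operatorname{av}(x_t)=0$. So the right side also bounds $\operatorname{av}(h(y_t/\ell))$. The first assertion follows because $b_t\to0$ and $h$ of a pair is at most the sum of $h$ over the two blocks.

Since $\|e\|\le\ell+\ell h(e/\ell)$, we get $\operatorname{av}(\|e_t\|)\le\ell+\nu/(2\ell)$. Taking the infimum over rational $\ell>0$ proves the second assertion.

For Lipschitz $\Lambda$, the third assertion follows from $b_t\to0$, Lemma 3.2 applied to $N_t$, and Lemma 2.1(iii). Approximating a continuous $\Lambda$ uniformly within $\varepsilon$ by a Lipschitz family gives $\operatorname{av}(\Lambda(X_t)e_t)\le\varepsilon\sqrt{2\nu}$ for every $\varepsilon>0$. ∎

*Proof of Theorem 3.1.* Choose $Y_t$ attaining the infimum $\Delta_t=\Delta(X_t,\hat Z_t)$ to within $1/(t+1)$. Then (5) holds with
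$$R_t=\phi(\hat Z_t)-\phi(Z(Y_t))+\lambda(X_t-Y_t).$$
Thus $\delta\le\operatorname{av}(\Delta_t)$ and $\rho\le(1+\lambda)\operatorname{av}(\Delta_t)$. Using $r_0=0$ and $r\le C_1/\lambda$ in (6), we obtain
$$\mu r^2\le K_0\operatorname{av}(\Delta_t).\tag{8}$$
Part (b) now follows from Lemma 3.1.

For (a), we claim that for each $\varepsilon>0$ there is a $\kappa_\varepsilon$ with
$$\Delta(X,Z')\le\varepsilon+\kappa_\varepsilon\|Z'-Z(X)\|\quad\text{on }\mathcal B\times\mathcal Z.$$
If not, there are pairs $(X^k,Z^k)$ violating this inequality with $\kappa_\varepsilon=k$. Pass to a subsequence with $X^k\to X$. Since $\Delta\le2C$ and $Z$ is continuous, $Z^k\to Z(X)$. The hypothesis supplies $Y^k\to X$ with $\phi(Z^k)-\phi(Z(Y^k))\to0$. Hence $\Delta(X^k,Z^k)\to0$, a contradiction. By (8) and Lemma 3.1, we may take
$$\varrho(\nu)^2=\frac{K_0}{\mu}\inf_{\varepsilon>0}\big(\varepsilon+\kappa_\varepsilon\sqrt{2\nu}\big).$$

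For (c), take $Y_t=X_t$. Let $R_t=\phi(\hat Z_t)-\phi(Z(X_t))$ when $\|X_t-X_*\|\ge r_0$, and let $R_t=\Lambda(X_t)e_t$ otherwise. For large $t$, we have $\|R_t-\Lambda(X_t)e_t\|\le Hh(e_t/\ell)$. Lemma 3.1 gives $\rho\le H\nu/(2\ell^2)$, and Theorem 2.1 applies with $\delta=0$. ∎

## 4 Radius bounds for Muon

### 4.1 Ideal Muon

For $\phi=\operatorname{Orth}$, Assumption B(ii) holds with $\mathcal Z=\mathbf R^{m\times n}$ and $C=\sqrt m$. We call $M$ *transversal at $X$* if it is $C^1$ near $X$ and the linear map
$$(U,A,B)\mapsto M'(X)[U]+AM(X)+M(X)B$$
is onto $\mathbf R^{m\times n}$. Here $A$ is $m\times m$ and $B$ is $n\times n$.

The matrices $AM(X)+M(X)B$ form the tangent space to the manifold of matrices with the same rank as $M(X)$. So this is the usual notion of transversality, which is generic among smooth maps by Thom's theorem. It holds whenever $M(X)$ has full rank *or* $M'(X)$ is invertible.

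**Theorem 4.1 (Radius for ideal Muon).** Suppose Assumptions A and B hold with $\phi=\operatorname{Orth}$. Suppose that at each $X\in\mathcal B$, either $M(X)$ has rank $m$, or $M$ is injective near $X$, or $M$ is transversal at $X$. Then, almost surely:

(a) $r\le\varrho(\nu)$, with $\varrho$ as in Theorem 3.1. In particular, $X_t\to X_*$ if $\beta_t\to1$.

(b) If $M$ is transversal at every point of $\mathcal B$, then $r\le K\nu^{1/4}$.

(c) If $M(X_*)$ has rank $m$, then $r\le K\nu$.

Nothing is assumed about the rank of $\hat M_t$. Some regularity condition on $M$ is needed, as Example C.2 shows.

The proof converts an additive error in $M(X)$ into a change of $X$ together with a multiplicative error. Multiplicative errors move the polar factor by an amount that does not depend on the singular values. This fact is due to R.-C. Li [5] for matrices of full rank. We include a proof for arbitrary rank.

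**Lemma 4.1.** For every $M\in\mathbf R^{m\times n}$, if $\|A\|,\|B\|\le1/2$, then
$$\|\operatorname{Orth}((I+A)M(I+B))-\operatorname{Orth}(M)\|\le4(\|A\|+\|B\|).$$

*Proof.* Let
$$\mathcal H(M)=\begin{pmatrix}0&M\\M^T&0\end{pmatrix},\qquad\Gamma=\operatorname{diag}(I+A,\,I+B^T).$$
With $\operatorname{sign}0=0$, we have $\operatorname{sign}\mathcal H(M)=\mathcal H(\operatorname{Orth}M)$. Put $T=\mathcal H(M)$ and $\tilde T=\Gamma T\Gamma^T=\mathcal H((I+A)M(I+B))$.

Let $(x_i,u_i)$ and $(y_j,v_j)$ be orthonormal eigensystems of $\tilde T$ and $T$. The identity $\tilde T\Gamma^{-T}=\Gamma T$ gives
$$(x_i-y_j)u_i^Tv_j=y_j\,u_i^T(\Gamma-I)v_j-x_i\,u_i^T(\Gamma^{-T}-I)v_j.$$
If $\operatorname{sign}x_i\ne\operatorname{sign}y_j$, then $|x_i-y_j|=|x_i|+|y_j|>0$. In that case,
$$|u_i^Tv_j|^2\le|u_i^T(\Gamma-I)v_j|^2+|u_i^T(\Gamma^{-T}-I)v_j|^2.$$
Also, $u_i^T(\operatorname{sign}\tilde T-\operatorname{sign}T)v_j=(\operatorname{sign}x_i-\operatorname{sign}y_j)u_i^Tv_j$. Summing squares and using $\|\Gamma^{-1}\|_2\le2$, we get
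$$\|\operatorname{sign}\tilde T-\operatorname{sign}T\|^2\le4\big(\|\Gamma-I\|^2+\|\Gamma^{-1}-I\|^2\big)\le20(\|A\|^2+\|B\|^2).$$
The left side is twice the squared distance between the polar factors. ∎

*Proof of Theorem 4.1.* Define $\Psi(Y,A,B)=(I+A)M(Y)(I+B)$. If $\Psi(Y,A,B)=M(X)+e$ and $(Y,A,B)$ is close to $(X,0,0)$, Lemma 4.1 gives
$$\Delta(X,M(X)+e)\le\|Y-X\|+4(\|A\|+\|B\|).\tag{9}$$
For small $e$, we find such a triple in each of the three cases.

- If $M(X)$ has rank $m$, take $(X,0,M(X)^+e)$, where $M(X)^+$ is the pseudoinverse.
- If $M$ is injective near $X$, it is a local homeomorphism by invariance of domain. Take $(M^{-1}(M(X)+e),0,0)$.
- If $M$ is transversal at $X$, then $\Psi'(X,0,0)$ is onto. Choose a linear map $\Pi$ such that $(\Psi,\Pi)$ has an invertible derivative there, and hence a Lipschitz local inverse. For every $\tilde X$ near $X$, the preimage of $(M(\tilde X)+e,\Pi(\tilde X,0,0))$ is within $O(\|e\|)$ of $(\tilde X,0,0)$, uniformly in $\tilde X$.

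In every case, (9) shows that $\Delta(X,M(X)+e)\to0$ as $e\to0$. So (a) follows from Theorem 3.1(a).

For (b), cover $\mathcal B$ by finitely many neighborhoods from the third case. This gives $\Delta(X,M(X)+e)\le\kappa\|e\|$ for all $X\in\mathcal B$ and all sufficiently small $e$. Since $\Delta\le2\sqrt m$, the bound extends to all $e$ after increasing $\kappa$. Apply Theorem 3.1(b).

For (c), choose a closed ball $\mathcal B'$ around $X_*$ on which $M$ has rank $m$. By (a), there is a $\nu_0>0$ such that the iterates eventually lie in $\mathcal B'$ whenever $\nu\le\nu_0$. The map $\operatorname{Orth}(M)=(MM^T)^{-1/2}M$ is smooth at matrices of rank $m$. So Remark 3.1 and the proof of Theorem 3.1(c) apply on $\mathcal B\cap\mathcal B'$. For $\nu>\nu_0$, use $r\le C_1/\lambda$. ∎

**Example 4.1.** The map $M(X)=((X-X_*)(X-X_*)^T)^p(X-X_*)$ of [1, Example 3.1] is a homeomorphism for $p>-1/2$. It satisfies Assumption A with $\mu=\lambda$ whenever $\lambda\|X_*\|_2\le1$. Under Assumption B with $\beta_t\to1$, Muon therefore converges almost surely to $X_*$, although $M(X_*)$ has rank zero.

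### 4.2 Muon with Newton–Schulz steps

Any fixed number of Newton–Schulz steps, without a stabilizing offset, gives a blending function
$$\phi(M)=P(M/\|M\|),\qquad\phi(0)=0,\tag{10}$$
where $P$ is a polynomial map. It is bounded, and it is singular only at the origin.

**Theorem 4.2 (Radius for Newton–Schulz Muon).** Suppose Assumptions A and B hold for (10). Suppose also that $\|M(X)\|\ge\gamma\|X-X_*\|$ on $\mathcal B$, for some $\gamma>0$. Then $r\le K\nu^{1/3}$ almost surely.

*Proof.* Apply the argument of Remark 3.1 on the unit sphere and use scale invariance. This gives a constant $H$ such that
$$\|\phi(M+e)-\phi(M)-\phi'(M)e\|\le Hh(e/\|M\|)\qquad\text{for all }M\ne0\text{ and all }e.$$
Thus (7) holds for every $r_0>0$, with $\ell=\gamma r_0$ and $\Lambda(X)=\phi'(M(X))$. Here $\Lambda$ is extended continuously into the ball $\|X-X_*\|<r_0$. Theorem 3.1(c) gives
$$r\le r_0+\frac{H\nu}{2\mu\gamma^2r_0^2}.$$
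Take $r_0=\nu^{1/3}$ if $\nu>0$, and let $r_0\downarrow0$ if $\nu=0$. ∎

## 5 Radius bound for ASGO and Adam

When $\epsilon=0$, we interpret inverses as pseudoinverses and $0/0$ as $0$.

**Theorem 5.1 (Radius for ASGO and Adam).** Suppose $\theta_{2,t}\le\theta_{1,t}\le c\,\theta_{2,t}$ for all $t$. Then Assumption B(ii) holds, with $C=\sqrt{cm}$ for ASGO and $C=\sqrt{cmn}$ for Adam.

Suppose the rest of Assumptions A and B holds. If $\epsilon=0$, suppose also that $W(X)$ is positive definite (ASGO) or entrywise positive (Adam) on $\mathcal B$. Then $r\le K\nu$ almost surely.

Unlike [1, Theorem 5.1], this result needs no lower bound on the estimator $\hat W_t$.

*Proof.* The weight of sample $s$ in $\hat Z_{i,t}$ is $w_{i,s}=\theta_{i,s}\prod_{j=s+1}^t\beta_{i,j}$. These weights satisfy $\sum_sw_{1,s}\le1$ and $w_{1,s}\le cw_{2,s}$. For ASGO, write $G_s=G(X_s,\xi_s)$. The Cauchy–Schwarz inequality gives
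$$\hat M_t\hat M_t^T\preceq\sum_sw_{1,s}G_sG_s^T\preceq c\hat W_t.$$
Also $M(X)M(X)^T\preceq W(X)$. So we may take $\mathcal Z=\{(M,W):MM^T\preceq cW\}$, on which $\|\phi\|^2\le cm$. For Adam, apply the same argument to each entry.

In both cases $\phi$ is smooth near $Z(\mathcal B)$. Remark 3.1 and Theorem 3.1(c) finish the proof. ∎

## 6 Lower bounds

In this section $\lambda=\mu=1$, and every smoothing factor equals a constant $\beta=1-\theta$. Each example is a single problem with bounded noise, and neither $G$ nor $X_0$ depends on $\theta$. Thus $\nu$ is proportional to $\theta$.

**Theorem 6.1 (Optimality of the exponents).**

(a) There is a scalar problem satisfying the hypotheses of Theorem 5.1 on which, for $\alpha_t=1/(t+1)$, almost surely
$$r\ge\frac{\theta}{64(1+\epsilon)^{3/2}}.$$

(b) There is a $1\times2$ problem satisfying the hypotheses of Theorem 4.2, with $\phi(M)=M/\|M\|$, on which
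$$\liminf_t\|X_t-X_*\|\ge\tfrac16\theta^{1/3}.$$

(c) For all $2\le m\le n$, there is a problem satisfying the hypotheses of Theorem 4.1(b), with $M$ linear and invertible, on which
$$\liminf_t\|X_t-X_*\|\ge\tfrac25\theta^{1/4}.$$

In (b) and (c), $\theta$ is any sufficiently small number and $\alpha_t=1/(t+t_0)$. The inequality holds with probability tending to one as $t_0\to\infty$.

On $1\times2$ matrices, Newton–Schulz steps multiply $M/\|M\|$ by a constant. Whenever this constant is positive, (b) applies to them after rescaling $X$.

For (b) and (c), we take $G(X,\xi)=M(X)+\xi N(X)$ with $\xi$ uniform on $[-1,1]$. If $X$ were held fixed, the EMA would converge in law to $M(X)+\zeta N(X)$, where $\zeta=\sum_{k\ge0}\theta\beta^k\xi_k$. This variable is symmetric and has a density. It satisfies
$$s^2:=\mathbf E\zeta^2=\frac{\theta}{3(2-\theta)}\ge\frac\theta6,\qquad\mathbf E\zeta^4\le3s^4,\qquad\mathbf E|\zeta|\ge\frac{s}{\sqrt3}.\tag{11}$$
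The fourth-moment bound holds because $\mathbf E\xi^4\le3(\mathbf E\xi^2)^2$. The last bound then follows from Hölder's inequality.

Define the averaged velocity
$$F(X)=-\mathbf E\operatorname{Orth}(M(X)+\zeta N(X))-X.$$
The next lemma says that a region into which $F$ points traps the iterates. It is a form of the classical averaging principle [6], and we prove it in Appendix B.

**Lemma 6.1.** Let $\Omega=\{X:\|X\|_2\le1,\ g_i(X)\le0\text{ for all }i\}$, for finitely many Lipschitz functions $g_i$. Assume the following.

- $M$ and $N$ are bounded on $\{\|X\|_2\le1\}$, and $M$, $N$ and the $g_i$ are smooth near $\Omega$.
- For $X\in\Omega$, the matrix $M(X)+zN(X)$ has rank $m$ for all but finitely many $z$.
- $\langle\nabla g_i,F\rangle<0$ on $\Omega\cap\{g_i=0\}$ for each $i$.
- $X_0\in\Omega$, and $g_i(X_0)<0$ for each $i$.

Then ideal Muon with $\alpha_t=1/(t+t_0)$ satisfies $\operatorname{dist}(X_t,\Omega)\to0$ with probability tending to one as $t_0\to\infty$.

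*Proof of Theorem 6.1.* **(a)** Let $G$ equal $0$ or $1$ with equal probability, independently of $X$. Then $\hat W_t=\hat M_t$, and the update is $g(\hat M_t)$ with $g(z)=z/\sqrt{z+\epsilon}$. Assumption A holds with $X_*=-g(1/2)$.

We have $X_{t+1}=-\frac1{t+1}\sum_{k\le t}g(\hat M_k)$. The sequence $\hat M_t$ is within $\beta^{t+1}$ of a stationary ergodic sequence. The marginal $\hat M_\infty$ of that sequence has mean $1/2$ and variance $\theta/(4(2-\theta))\ge\theta/8$. Hence $X_t\to-\mathbf Eg(\hat M_\infty)$ almost surely. Since $g''\le-\frac14(1+\epsilon)^{-3/2}$ on $(0,1]$,
$$g(1/2)-\mathbf Eg(\hat M_\infty)\ge\frac{\theta}{64(1+\epsilon)^{3/2}}.$$

**(b)** Identify $\mathbf R^{1\times2}$ with $\mathbf C$, and put $p=|X|$ and $c=-1+\mathrm i$. Let
$$M(X)=\mathrm iX,\qquad N(X)=\mathrm ic\,X/|X|,\qquad X_*=0,\qquad X_0=1/2.$$
In the definitions of $N$, here and in (c), a quotient $z/|z|$ is read as $1$ at $z=0$. Since $\operatorname{Orth}(M(X))$ is orthogonal to $X$, Assumption A holds. Also $\|M(X)\|=\|X\|$.

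A dot will denote differentiation along $F$. We have $M(X)+\zeta N(X)=\mathrm i(p+c\zeta)X/|X|$, which is nonzero for $p>0$. Therefore
$$\dot p=\mathbf E\frac{\zeta}{|p+c\zeta|}-p.$$
Pair each value $\zeta>0$ with $-\zeta$, and put $A_\pm=((p\pm\zeta)^2+\zeta^2)^{1/2}$. Then
$$\frac1{A_-}-\frac1{A_+}=\frac{4p\zeta}{A_+A_-(A_++A_-)}\ge\frac{2p\zeta}{A_+^3}.$$
For $\zeta\le p$ we have $A_+^3\le12p^3$. By (11),
$$p^2\dot p\ge\tfrac1{12}\mathbf E[\zeta^2;|\zeta|\le p]-p^3\ge\tfrac1{12}\big(s^2-3s^4/p^2\big)-p^3.$$
At $p_0=s^{2/3}/3$, the right side equals $s^2(1-27s^{2/3})/12-s^2/27$. This is positive for small $\theta$. Lemma 6.1 applies with $g_1=p_0-p$, and $p_0\ge\theta^{1/3}/6$.

**(c)** First let $m=n=2$. Represent $X$ by $(a,b)\in\mathbf C^2$ through its action $z\mapsto az+b\bar z$, and put $p=|a|$ and $q=|b|$. The singular values of $X$ are $p+q$ and $|p-q|$, so $\|X\|^2=2(p^2+q^2)$. Moreover,
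$$\operatorname{Orth}(a,b)=\begin{cases}(a/|a|,\,0),&p>q,\\(0,\,b/|b|),&p<q.\end{cases}\tag{12}$$
Indeed, removing the indicated orthogonal factor leaves a symmetric map with eigenvalues $p+q$ and $|p-q|$.

Let $J$ be rotation by a right angle, and now put $c=1+\mathrm i$. Take
$$M(X)=JX=(\mathrm ia,\mathrm ib),\qquad N(X)=\Big(\mathrm ic\frac a{|a|},\,-\mathrm ic\frac b{|b|}\Big),\qquad X_*=0,\qquad X_0=(\tfrac14,\tfrac14).$$
For $X=U\Sigma V^T$, we have $\langle\operatorname{Orth}(JX),X\rangle=\operatorname{Tr}(U^TJ^TU\Sigma)=0$, because $J$ is skew-symmetric. So Assumption A holds. The map $M$ is transversal everywhere because it is linear and invertible.

The two components of $M(X)+\zeta N(X)$ have moduli $|p+c\zeta|$ and $|q-c\zeta|$, and
$$|p+c\zeta|^2-|q-c\zeta|^2=(p+q)(p-q+2\zeta).$$
For $X\ne0$, this matrix is thus singular only at $\zeta=d:=(q-p)/2$. By (12) and the symmetry of $\zeta$,
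$$\dot p=f(p,q)-p,\qquad\dot q=f(q,p)-q,\qquad f(p,q):=\mathbf E\Big[\frac{\zeta}{|p+c\zeta|};\ \zeta>\frac{q-p}2\Big].$$

Let $p_0=\sqrt s/3$. We check that $F$ points inward at the four constraints defining
$$\Omega=\{\|X\|_2\le1,\ \ p\ge p_0,\ \ q\ge p_0,\ \ |p-q|\le s/10\}.$$

*The constraints on $p-q$.* Suppose $q>p$, so that $d>0$. Then
$$f(q,p)=\mathbf E\Big[\frac{\zeta}{|q+c\zeta|};\ \zeta>d\Big]+\mathbf E\Big[\frac{\zeta}{|q+c\zeta|};\ |\zeta|<d\Big].$$
For $\zeta>0$, the modulus $|q+c\zeta|$ is at least $|p+c\zeta|$ and at least $|q-c\zeta|$. So the first term is at most $f(p,q)$. Pairing $\pm\zeta$ shows that the second is at most zero. Hence $\dot q-\dot p\le-(q-p)<0$. The case $p>q$ is symmetric.

*The lower bounds on $p$ and $q$.* Since $|p+c\zeta|\ge p/\sqrt2$,
$$\Big|\frac{p}{|p+c\zeta|}-1\Big|\le\frac{2|\zeta|}p.$$
On $\Omega$ we have $|d|\le s/20$. Symmetry and (11) give
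$$\mathbf E[\zeta;\zeta>d]=\tfrac12\mathbf E\big[|\zeta|;|\zeta|>|d|\big]\ge\tfrac12\big(\mathbf E|\zeta|-|d|\big)\ge s/4.$$
Therefore $p\dot p\ge s/4-2s^2/p-p^2$. At $p=p_0$ this equals $s/4-6s^{3/2}-s/9$, which is positive for small $\theta$. The same holds for $q$.

Lemma 6.1 now applies. On $\Omega$ we have $\|X\|\ge2p_0\ge\frac23(\theta/6)^{1/4}\ge\frac25\theta^{1/4}$.

For larger sizes, take $M(X)=\operatorname{diag}(J,I)X$, and place the noise and $X_0$ in the leading $2\times2$ block. Assumption A holds because the symmetric part of $\operatorname{diag}(J,I)$ is positive semidefinite. The iterates remain in that block, so the same bound follows. ∎

## 7 Conclusion and discussion

We have shown that time averages of the forward and backward deviations control the radius of a second-moment SA method. This strengthens the main theorem of [1]. It also gives the optimal dependence on the smoothing factor for three families of methods, and exact convergence when that factor tends to one slowly.

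The framework and the aiming condition are from [1] and its coordinatewise predecessor [7]. Several other ideas and results are closely related.

- **Perturbed SA.** Step-weighted averages of errors go back to Kushner and Clark [6]. Perturbing both the argument and the value of a vector field is standard for differential inclusions [8]. Auxiliary iterates built from averaged noise, like our $U_t$, appear in [9, 10]. Neighborhoods caused by persistent bias are studied in [11, 12].
- **Adam.** For minimization problems, Barakat and Bianchi [13] prove convergence with smoothing factors tending to one. Dereich et al. [14] identify an error term proportional to $1-\beta_2$. Theorem 5.1 is a counterpart under the aiming condition, and it also covers ASGO.
- **Muon with an objective function.** Analyses of normalized and conditional gradient methods with momentum contain a noise term of order $\sqrt{1-\beta}$ [15, 16, 17]. Under strong convexity, such a bound on the objective gap gives the exponent $1/4$ as an upper bound on the expected distance. Li and Tan [18] prove almost sure stationarity of Newton–Schulz Muon on smooth losses without weight decay. In the notation of Section 1.2, they require $2(1-a)<b<2a-1$. Lai, Lin and Zhang [19] prove convergence for nonsmooth objectives with $1-\beta_t$ proportional to $\alpha_t$. Example C.3 shows that this schedule can fail under the aiming condition.
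- **Other results on Muon and Frank–Wolfe.** Nonconvergence of Muon and its behavior under noise near an optimum are studied in [20, 21]. Hough [22] treats the deterministic Frank–Wolfe iteration for monotone operators.

To our knowledge, the almost sure bounds for Muon under the aiming condition at rank-deficient targets, and the optimality of the exponents $1/3$ and $1/4$, are new.

Our results have three limitations.

- Theorem 2.1 allows discontinuous moments, as (3) does, but the explicit EMA bounds require continuity.
- The lower bounds for Muon use rotational fields and state-dependent noise. We do not know whether the same exponents are attained by gradient fields.
- The bounds are asymptotic in $t$, and we have not optimized the dependence of the constants on the dimension.

## Appendix A. Proof of Lemma 3.2

For $t\ge s$, let $\pi_{t,s}=\prod_{j=s+1}^t\beta_j$. Telescoping gives $\sum_{s\le t}\theta_s\pi_{t,s}\le1$. For large $s$,
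$$1+\beta_{s+1}\frac2{\theta_{s+1}}=\frac2{\theta_{s+1}}-1\le\frac2{\theta_s}.$$
Backward induction on truncated sums then shows that $\sum_{t\ge s}\pi_{t,s}\le2/\theta_s$ for large $s$. Hence $c:=\sup_s\theta_s\sum_{t\ge s}\pi_{t,s}$ is finite.

Put $g_s=\sum_{t\ge s}\alpha_t\pi_{t,s}$ and $a_s=\theta_sg_s$. By the Cauchy–Schwarz inequality,
$$\sum_sa_s^2\le c\sum_s\sum_{t\ge s}\alpha_t^2\theta_s\pi_{t,s}\le c\sum_t\alpha_t^2<\infty.$$
So $\sum a_td_t$ converges almost surely. Since $\sum_{t>s}\theta_t\pi_{t,s}\le1$, we also have
$$0\le g_s-\alpha_s=\beta_{s+1}g_{s+1}\le\sup_{t>s}\alpha_t/\theta_t\to0.$$

Set $u_t=(g_t-\alpha_t)x_t$ and $u_{-1}=0$. Then $g_tx_t=u_{t-1}+a_td_t$, and hence
$$\alpha_tx_t=u_{t-1}-u_t+a_td_t.$$
It remains to show that $u_t\to0$ almost surely. Since $\|u_t\|\le\|g_tx_t\|$,
$$\mathbf E_t\|u_t\|^2\le\|u_{t-1}\|^2+a_t^2\,\mathbf E_t\|d_t\|^2.$$
The last terms have a summable expectation, so $\|u_t\|^2$ converges almost surely by the Robbins–Siegmund theorem [23]. The moments $\mathbf E\|x_t\|^2$ are bounded, so $\mathbf E\|u_t\|^2\to0$. By Fatou's lemma, the limit is zero. ∎

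## Appendix B. Proof of Lemma 6.1

Take $t_0\ge1$. Then $\alpha_t\le1$, so the iterates satisfy $\|X_t\|_2\le1$, and $\hat M_t$ is uniformly bounded. Below, $K$ denotes constants independent of $t_0$ and of the block length $T$. Define
$$\chi(\varepsilon)=\sup_{X\in\Omega}\mathbf E\sup_{\|e\|\le\varepsilon}\big\|\operatorname{Orth}(M(X)+\zeta N(X)+e)-\operatorname{Orth}(M(X)+\zeta N(X))\big\|.$$

The set $\Omega$ is compact, $\zeta$ has no atoms, and $\operatorname{Orth}$ is continuous at matrices of rank $m$. Dominated convergence along convergent sequences in $\Omega$ shows that $F$ is continuous on $\Omega$ and that $\chi(\varepsilon)\to0$ as $\varepsilon\downarrow0$. By compactness, there is an $\eta>0$ such that, for each $i$,
$$g_i(X_0)\le-\eta,\qquad\langle\nabla g_i,F\rangle\le-\eta\ \text{ on }\Omega\cap\{g_i\ge-\eta\}.$$

Let $u$ be a multiple of $T$ with $X_u\in\Omega$, and take $t_0$ large relative to $T$. For $0\le j\le T$ we have $\|X_{u+j}-X_u\|\le KT\alpha_u$. Unrolling the EMA shows that $\hat M_{u+j}$ is within $K(\beta^{j+1}+T\alpha_u)$ of $M(X_u)+\zeta'N(X_u)$, where
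$$\zeta'=\sum_{l=0}^j\theta\beta^l\xi_{u+j-l}+\beta^{j+1}\zeta''$$
and $\zeta''$ is an independent copy of $\zeta$. The variable $\zeta'$ has the law of $\zeta$ and is independent of the history before time $u$. Since $|\alpha_{u+j}-\alpha_u|\le T\alpha_u^2$, it follows that
$$\Big\|\frac{\mathbf E_u[X_{u+T}-X_u]}{T\alpha_u}-F(X_u)\Big\|\le KT\alpha_u+\frac1T\sum_{j<T}\chi\big(K(\beta^{j+1}+T\alpha_u)\big).$$
The right side can be made arbitrarily small, uniformly in $u$, by fixing $T$ large and then taking $t_0$ large. With such a choice, Taylor's theorem gives
$$\mathbf E_u[g_i(X_{u+T})]\le g_i(X_u)\qquad\text{whenever }X_u\in\Omega\text{ and }g_i(X_u)\ge-\eta.\tag{13}$$

The increments of the sequence $k\mapsto g_i(X_{kT})$ are at most $KT\alpha_{kT}$ in absolute value. This is below $\eta/4$ for large $t_0$. The martingale part of the sequence has total variance at most $K^2T^2\sum_t\alpha_t^2$, which tends to zero as $t_0\to\infty$. By Doob's maximal inequality, with probability tending to one, all of these finitely many martingale parts stay in $[-\eta/4,\eta/4]$ forever.

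On that event, suppose $k_1$ is the first index with $X_{k_1T}\notin\Omega$, so that $g_i(X_{k_1T})>0$ for some $i$. Let $k_0<k_1$ be the last index with $g_i(X_{k_0T})\le-\eta$. Then $g_i(X_{(k_0+1)T})\le-3\eta/4$. Between $k_0+1$ and $k_1$, the predictable increments are nonpositive by (13), and the martingale part changes by at most $\eta/2$. Thus $g_i(X_{k_1T})\le-\eta/4$, a contradiction.

So $X_{kT}\in\Omega$ for every $k$. Since $\alpha_t\to0$, we conclude that $\operatorname{dist}(X_t,\Omega)\to0$. ∎

## Appendix C. Three examples

All three examples use $\phi=\operatorname{Orth}$ and $\lambda=\mu=1$.

**Example C.1 (The bound (3) need not improve with $\beta$).** Let $m=n=1$ and $G=1+\xi$, with $\xi$ standard normal. Then $X_*=-1$. For any constant $\beta\in(0,1)$, we have $\liminf\hat M_t=-\infty$ almost surely. Hence $\liminf\mathbf E_t\operatorname{sign}(\hat M_t)=-1$, and the best constant in (3) is $\bar\epsilon=2$. The resulting bound $r\le2$ holds for every sequence of signs. Theorem 4.1(c) gives $r\le K(1-\beta)$.

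**Example C.2 (The regularity condition cannot be dropped from Theorem 4.1).** Let $m=n=1$, $G(X,\xi)=\max\{X,0\}^2$ and $X_0>0$. Assumption A holds with $X_*=0$, and $\nu=0$. If all $\beta_t\in(0,1)$, then $\hat M_t>0$ for every $t$. Therefore $X_t\to-1$.

**Example C.3 (The condition $\alpha_t/\theta_t\to0$ cannot be dropped).** Take $G(X,\xi)=\mathrm iX$ on $\mathbf C=\mathbf R^{1\times2}$, with $X_*=0$ and $X_0\ne0$. Let $\alpha_t=1/(t+t_0)$ and $\theta_t=c\alpha_t$, where $t_0>c\ge2$. All other hypotheses of Theorem 4.1 hold, and $\nu=0$.

Write $\hat M_t=\mathrm iy_t$ and $I_t=\operatorname{Im}(\bar X_ty_t)$. Then $I_0=0$, $y_0\ne0$, and
$$I_{t+1}=\beta_{t+1}\big((1-\alpha_t)I_t+\alpha_t|y_t|\big).$$
So $I_t>0$ for all $t\ge1$.

Suppose $X_t\to0$. Then $I_t\to0$, and eventually $|y_t|\ge I_t/|X_t|\ge(2c+1)I_t$. For large $t$ this gives $I_{t+1}\ge(1-c\alpha_t)(1+2c\alpha_t)I_t\ge I_t$, a contradiction. Thus $X_t$ does not converge to $X_*$, however large $c$ is.
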